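# Spectrum Shrinkage Power Iteration: Sharp Error Bounds for Agnostic Matrix Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—In agnostic matrix phase retrieval (AMPR), a rank-$r$ matrix $M^*\in\mathbb R^{d_1\times d_2}$ is estimated from $n$ samples of $y=f(\langle M^*,X\rangle,\epsilon)$ with $f$ unknown. Liu, Lu, Zhao and Wang bound the error of a well-initialized truncated power iteration by $\mathcal O_p(\sqrt{rd\log d/n})$, where $d=d_1+d_2$, for links with a nonzero second-order Stein coefficient. For Gaussian measurements we sharpen this bound to the exact constant and extend it to every informative link. Two iterations of a nonlinear power method remove the logarithm. When $r\ll d$ and $n\gg rd$, one more iteration gives squared error $(1+o_p(1))\,rd/(nI)$, where $I$ is the Fisher information of the link. No estimator does better, even if it knows the link. When $n/(rd)$ has a finite limit, we bound the accuracy of every estimator by the largest fixed point of an explicit scalar map. An agnostic polynomial-time iteration attains that fixed point from any independent start in its basin.**

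***Index Terms*—Matrix phase retrieval, single index model, Stein's identity, singular value shrinkage, Fisher information, minimax constant**

## I. Introduction

We observe $n$ independent copies of a pair $(X,y)$ that obeys

$$y=f(\langle M^*,X\rangle,\epsilon),\qquad \operatorname{rank}(M^*)\le r,\quad \|M^*\|_F=1. \tag{I.1}$$

The matrix $X\in\mathbb R^{d_1\times d_2}$ has independent standard normal entries, and $\epsilon$ is independent of $X$. By the *link* we mean the measurable real function $f$ together with the law of $\epsilon$. Both are unknown, and we impose no smoothness or moment condition on them. Put $U=\langle M^*,X\rangle$ and $d=d_1+d_2$. The link is *informative* if $y$ is not independent of $U$.

Liu, Lu, Zhao and Wang [1] introduced this problem and the STPower algorithm, which alternates multiplication by a second-order Stein matrix with truncation to a rank $r_0>r$. Their main result, Theorem III.2 combined with Theorem III.6, is geometric convergence to an error of $\mathcal O_p(\sqrt{r_0d\log d/n})$. It requires $\mathbb E[y(U^2-1)]>0$, a sample size $n\gtrsim r_0d\log d$, and an initial correlation of order at least $\sqrt{r/r_0}$.

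### A. Motivation

A rate with an unspecified constant does not show how much accuracy is lost by not knowing the link. The guarantee also says nothing when $n$ is a fixed multiple of the number of unknowns, and it excludes links whose second Hermite coefficient vanishes.

We address these points by changing the iteration. The data choose a nonlinear weight in the power step, singular values are shrunk as well as truncated, and a memory term corrects for reusing the sample.

### B. Related Work

For unknown links with $\mathbb E[yU]\ne0$, Plan, Vershynin and Yudovina [2] obtain the rate $\sqrt{rd/n}$. Projected power methods are analyzed up to constants or logarithms in [3], for misspecified phase retrieval, and in [4], for structured PCA. With a known quadratic link, anchored regression [5] recovers a well-conditioned low-rank matrix from $\mathcal O(rd\log d)$ measurements and a good anchor. The generative exponent used below is from [6].

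Exact asymptotics have mainly been obtained for a known link and a known prior. Generalized approximate message passing (AMP) [7] and the Bayes error [8] are understood for vectors with independent entries. For matrices, there are replica predictions at low rank [9] and rigorous results when $n$ is proportional to $d_1d_2$ [10]. Our fixed point equation has the form familiar from these works. Romanov and Gavish [11] combine AMP with the optimal shrinker of [12] for linear measurements. For vector parameters, links are learned within a parametric family in [13] and nonparametrically in [14]. Adaptation at no asymptotic cost is a classical theme in fixed dimension [15].

TABLE I: Guarantees for a low-rank matrix under Gaussian measurements.

| Work | Link | Sample size | Error |
|---|---|---|---|
| [1] | unknown, $\mathbb E[y(U^2-1)]>0$ | $\gtrsim rd\log d$ | $\mathcal O(\sqrt{rd\log d/n})$ |
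| [2] | unknown, $\mathbb E[yU]\neq0$ | $\gtrsim rd$ | $\mathcal O(\sqrt{rd/n})$ |
| [5] | known, quadratic | $\gtrsim rd\log d$ | zero without noise |
| This paper | unknown, informative | any limit of $n/(rd)$ | explicit constant, with a converse |

### C. Main Contributions

1) We prove a finite-sample bound without the logarithm or an inflated rank. It holds after two iterations, for every informative link, and it allows a vanishing initial correlation (Theorem III.1).

2) For $n\gg rd$, we determine the minimax constant and attain it without knowing the link or restricting the singular values of $M^*$ (Theorems III.3(b) and III.4(b)).

3) For $n\asymp rd$, we prove a converse for all estimators and attain it agnostically from any start in its basin (Theorems III.3(a) and III.4(a)). Here $n=o(d_1d_2)$, and the rank may grow at any rate $o(d)$.

### D. Notation

We take $r\le d_1\le d_2$. Let $\mathbb S_r$ be the set of matrices of rank at most $r$ and Frobenius norm one, and let $\mathcal T_r$ be a best rank-$r$ approximation. We write

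$$\|B\|_{(r)}=\sup_{N\in\mathbb S_r}\langle B,N\rangle=\|\mathcal T_r(B)\|_F,\qquad \operatorname{dist}(N,M)=\min_\pm\|N\pm M\|_F.$$

An unmarked norm is the operator norm or the Euclidean norm. The sampling operator is $\mathcal XN=(\langle N,X_i\rangle)_{i\le n}$, with adjoint $\mathcal X^*w=\sum_iw_iX_i$. Mutual information is $\mathrm I(\cdot\,;\cdot)$. For an iterate $M^{(t)}$ we put $\alpha_t=\langle M^{(t)},M^*\rangle$.

## II. Models and Algorithms

### A. A Nonlinear Stein Estimator

For a weight $h(s,y)$ and a unit matrix $N$, let $s_i=\langle N,X_i\rangle$ and

$$\mathcal A_h(N)=\frac1n\sum_{i=1}^n\big[h(s_i,y_i)X_i-\partial_sh(s_i,y_i)N\big]. \tag{II.1}$$

The choice $h(s,y)=sy$ gives the power step of STPower.

We use the countable class $\mathcal H=\{h_1,h_2,\dots\}$ of nonzero real trigonometric polynomials in $(s,y)$ with rational frequencies and coefficients. For each $h\in\mathcal H$, fix a bound $L_h$ on $|h|$, $|\partial_sh|$ and $|\partial_s^2h|$.

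For $\alpha\in[-1,1]$, let $S_\alpha=\alpha U+\sqrt{1-\alpha^2}\,V$, where $V$ is an independent standard normal variable. Define

$$\Lambda_h(\alpha)=\mathbb E\big[Uh(S_\alpha,y)-\alpha\,\partial_sh(S_\alpha,y)\big],\qquad v_h(\alpha)=\mathbb E\,h(S_\alpha,y)^2 .$$

**Proposition II.1.** If $\|N\|_F=1$ and $\alpha=\langle N,M^*\rangle$, then $\mathbb E\mathcal A_h(N)=\Lambda_h(\alpha)M^*$.

*Proof:* The component of $X$ orthogonal to $M^*$ is independent of $(U,y)$. Gaussian integration by parts in that component cancels the part of (II.1) orthogonal to $M^*$. The remaining coefficient is $\Lambda_h(\alpha)$. ∎

### B. Information Carried by the Link

**Definition II.2.** The *information function* of the link is

$$J(\alpha^2)=\sup_{h\in\mathcal H}\frac{\Lambda_h(\alpha)^2}{1+v_h(\alpha)} . \tag{II.2}$$

Its *generative exponent* [6] is the least $k\ge1$ with $\mathbb E[\mathrm{He}_k(U)\mid y]\not\equiv0$, where $\mathrm{He}_k$ is the $k$-th Hermite polynomial.

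Replacing $h(s,y)$ by $h(-s,y)$ shows that (II.2) depends only on $\alpha^2$. The value $J(1)$ is the Fisher information in the variational form of Huber [16]. If $y$ has a regular conditional density $p(y|u)$, then $J(1)=\mathbb E(\partial_u\log p(y|U))^2$.

Since Hermite polynomials are complete, $k$ is finite for every informative link. The assumption of [1] implies $k\le2$.

**Lemma II.3.** (i) The function $J:[0,1]\to[0,\infty]$ is continuous and nondecreasing. For $q=\alpha^2<1$,

$$J(q)=\frac{1-q-\mathbb E\operatorname{Var}(U\mid S_\alpha,y)}{(1-q)^2},\qquad \mathrm I(S_\alpha;y)=\frac12\int_0^qJ. \tag{II.3}$$

(ii) For an informative link there are $K_f$ and $c_f>0$ such that, for all $\alpha\in[-1,1]$,

$$\max_{j\le K_f}|\Lambda_{h_j}(\alpha)|/L_{h_j}\ge c_f|\alpha|^{k-1},$$

with $0^0=1$. In particular, $J(1)>0$.

The proof is in Appendix A.

### C. Truncation and Shrinkage Iterations

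Both algorithms use the first $K$ weights. If a matrix to be normalized is zero, the previous iterate is kept.

**Algorithm 1** (Nonlinear truncation iteration)

Given $M^{(0)}\in\mathbb S_r$, repeat:

1. Choose $h\in\{h_1,\dots,h_K\}$ to maximize $\|\mathcal T_r(\mathcal A_h(M^{(t)}))\|_F/L_h$.
2. Let $M^{(t+1)}$ be $\mathcal T_r(\mathcal A_h(M^{(t)}))$ divided by its Frobenius norm.

For sharp constants, let $c_1,c_2$ be the limits of $d_1/d$ and $d_2/d$, and put $x_+=\sqrt{c_1}+\sqrt{c_2}$. In our scaling, the shrinker of [12] is

$$\eta_*(x)=\sqrt{x^2-2+(c_2-c_1)^2/x^2}\ \text{ for }x\ge x_+,\qquad \eta_*(x)=0\ \text{ otherwise}.$$

Let $\mathcal D_r(Y)$ be obtained by applying $\eta_*$ to the singular values of $\mathcal T_r(Y)$.

**Algorithm 2** (Spectrum shrinkage power iteration)

Given $M^{(0)}\in\mathbb S_r$, draw $\xi\sim\mathcal N(0,I_n)$ and put $s^{(0)}=\mathcal XM^{(0)}$. For $t=0,\dots,K-1$:

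1. *Power step.* For each $h\in\{h_1,\dots,h_K\}$, form $w=(h(s^{(t)}_i,y_i)+\xi_i)_{i\le n}$ and
$$Y=\frac{\mathcal X^*w-\big(\sum_i\partial_sh(s_i^{(t)},y_i)\big)M^{(t)}}{\sqrt d\,\|w\|}.$$
2. *Shrinkage.* Keep the weight for which $D=\mathcal D_r(Y)$ has the largest Frobenius norm.
3. *Normalization.* Put $M^{(t+1)}=D/\|D\|_F$.
4. *Memory.* Put $s^{(t+1)}=\mathcal XM^{(t+1)}-\sqrt d\,\langle Y-D,M^{(t+1)}\rangle\,w/\|w\|$.

Step 4 is an Onsager correction as in AMP [7]. The vector $\xi$ only keeps $\|w\|$ from being small. An iteration of either algorithm costs $\mathcal O(Knd_1d_2)$ operations and $K$ truncated SVDs, besides evaluating the weights.

## III. Theoretical Guarantees

### A. Convergence Guarantees

**Theorem III.1.** For every informative link there is a constant $C_f$ with the following property. Let $K\ge K_f$ and $n\ge rd$. With probability at least $1-4Ke^{-rd}$, simultaneously for all starts in $\mathbb S_r$ and all $t$, Algorithm 1 satisfies

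$$\operatorname{dist}(M^{(t+1)},M^*)\le \frac{C_f}{|\alpha_t|^{k-1}}\sqrt{\frac{rd}{n}}. \tag{III.1}$$

If $|\alpha_0|^{k-1}\ge C_f\sqrt{rd/n}$, it follows that $\operatorname{dist}(M^{(t)},M^*)\le2^kC_f\sqrt{rd/n}$ for all $t\ge2$.

The proof is in Appendix B. For the links of [1], an initial correlation of order $\sqrt{rd/n}$ is therefore enough.

Our sharp results are asymptotic, with the link held fixed.

**Assumption III.2.** As $n\to\infty$, we have $d_1/d\to c_1>0$, $r/d\to0$ and $n/(rd)\to\delta\in(0,\infty]$.

For $\delta<\infty$, define

$$Q(\gamma)=\frac{(\gamma^2-c_1c_2)_+^2}{\gamma^2(\gamma+c_1)(\gamma+c_2)},\qquad \Psi(q)=Q\big(\delta J(q)\big), \tag{III.2}$$

with $Q(0)=0$ and $Q(\infty)=1$. The map $\Psi$ is continuous and nondecreasing on $[0,1]$. Let $q^*$ be its largest fixed point.

**Theorem III.3.** Under Assumption III.2, there is a sequence $K=K_n\to\infty$ with $K_n\le\log n$, depending only on the sequence $(n,d_1,d_2,r)$, such that Algorithm 2 has the following properties. They hold for every informative link, every sequence $M^*\in\mathbb S_r$, and every start independent of the sample.

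(a) Let $\delta<\infty$ and $\alpha_0^2\ge q_0$, and put $q_{t+1}=\Psi(q_t)$. Then $\alpha_t^2\ge q_t-o_p(1)$ for each fixed $t$. If $q_0<q^*$ and $\Psi(q)>q$ on $[q_0,q^*)$, then

$$\langle M^{(K)},M^*\rangle^2\ge q^*-o_p(1). \tag{III.3}$$

(b) Let $\delta=\infty$, and let $\alpha_0^2\to1$ in probability at any rate. Then

$$\operatorname{dist}^2(M^{(1)},M^*)\le\Big(\frac1{J(1)}+o_p(1)\Big)\frac{rd}{n}. \tag{III.4}$$

The proof is in Appendix C.

### B. Lower Bounds

**Theorem III.4.** Let Assumption III.2 hold and let the link be informative. Let $\widehat M$ range over all unit-norm estimators based on the sample, including those that know the link.

(a) If $\delta<\infty$, then

$$\limsup_n\ \sup_{\widehat M}\ \inf_{M^*\in\mathbb S_r}\mathbb E\langle\widehat M,M^*\rangle^2\le q^*.$$

(b) If $\delta=\infty$, then

$$\lim_{b\to\infty}\liminf_n\ \inf_{\widehat M}\sup_{M^*\in\mathbb S_r}\mathbb E\min\Big\{b,\ \frac n{rd}\operatorname{dist}^2(\widehat M,M^*)\Big\}\ge\frac1{J(1)} .$$

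Part (b) also holds for any nonadaptive design in which each $X_i$ is marginally standard Gaussian.

The proof is in Appendix D. The truncation at $b$ makes part (b) a converse to the in-probability bound (III.4). Its proof uses only matrices within $o(1)$ of a known matrix, so a consistent start does not evade it.

### C. Sample Complexity Without a Given Start

**Corollary III.5.** Let Assumption III.2 hold and let the link be informative.

(a) If $\delta<\infty$ and $\Psi$ has one fixed point, the minimax squared correlation tends to $q^*$. Algorithm 2 attains it from any fixed start.

(b) If $\delta=\infty$, an estimator that knows neither the link nor a start satisfies (III.4). For links with $k=1$, a polynomial-time estimator does so.

(c) Let $\delta=\infty$ and $n_0=\lceil\sqrt{nrd}\rceil=o(n)$. Suppose the observer takes $X_i=(R+G_i)/\sqrt2$ for $i\le n_0$, where $R,G_1,G_2,\dots$ are independent standard Gaussian matrices. Then, for every informative link, (III.4) is attained in polynomial time with no start.

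The proof is in Appendix E. The use of a random shift to create a first-order term follows [17].

## IV. Worked Examples

The following are calculations, not simulations.

*The three links tested in [1].* Take standard normal additive noise. Table II compares the optimal constant $1/J(1)$ with the variance factor $v_h(1)/\Lambda_h(1)^2$ of the STPower weight $h=sy$.

TABLE II: Variance factors.

| Link | Weight $sy$ | Optimal |
|---|---|---|
| $u^2+\epsilon$ | $4$ | $1/4$ |
| $\lvert u\rvert+\epsilon$ | $2\pi$ | $1$ |
| $u^2+\sin u+\epsilon$ | $(33+3e^{-2})/8$ | $2/(9+e^{-2})$ |

*Noiseless phase retrieval.* Let $y$ be an unknown injective function of $|U|$. The predictor $|U|\operatorname{sgn}(S_{\sqrt q})$ of $U$ has mean squared error $\mathcal O((1-q)^{3/2})$. Hence $(1-q)J(q)\to1$ and $1-\Psi(q)\sim(1-q)/\delta$ as $q\to1$. For every $\delta>1$, Algorithm 2 is therefore consistent once the initial correlation exceeds a constant below one. Since $\mathbb S_r$ has dimension $(1-o(1))rd$, this reaches the parameter count.

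*A distorted linear model.* Let $y$ be an unknown injective function of $U+\sigma\epsilon$, with $\sigma>0$ and $\epsilon$ standard normal, and let $d_1=d_2$. Then

$$\Psi(q)=\Big(1-\frac{1-q+\sigma^2}{2\delta}\Big)_+^2 .$$

This map is convex and $\Psi(1)<1$. It has one fixed point when $2\delta>1+\sigma^2$, so Corollary III.5(a) applies.

## V. Concluding Remark

For $n\gg rd$, not knowing the link costs nothing to first order. The same holds at a finite ratio $n/(rd)$ whenever $\Psi$ has one fixed point.

Three limitations remain.

- We treat Gaussian measurements, whereas the deterministic part of [1] also accommodates other known densities.
- For even links, $0$ is a fixed point of $\Psi$. Then (III.3) needs a start, and we do not show that $q^*$ is attainable from the sample alone.
- For independent measurements and $k\ge2$, we give no polynomial-time method of finding a start.

## Appendix

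### A. Proof of Lemma II.3

(i) The class $\mathcal H$ is dense in $L^2(S_\alpha,y)$ and closed under nonzero rational scaling. So $J(\alpha^2)$ is the squared norm of the functional $h\mapsto\Lambda_h(\alpha)$ on that space.

Integration by parts in $V$ gives $(1-q)\Lambda_h(\alpha)=\mathbb E[(U-\alpha S_\alpha)h(S_\alpha,y)]$. This proves the first formula in (II.3). It also gives continuity on $[0,1)$, because the minimum mean squared error (MMSE) of a Gaussian channel is continuous in the signal-to-noise ratio.

The I-MMSE identity [18] states that the derivative of the mutual information in the signal-to-noise ratio is half the MMSE. Apply it to both terms of $\mathrm I(S_\alpha;y)=\mathrm I(U;S_\alpha)-\mathrm I(U;S_\alpha\mid y)$, with ratio $q/(1-q)$. This gives the second formula.

For $0\le\rho\le1$, put $\tilde h(s,y)=\mathbb E\,h(\rho s+\sqrt{1-\rho^2}V,y)$. This is a trigonometric polynomial with $\Lambda_{\tilde h}(\alpha)=\Lambda_h(\rho\alpha)$ and $v_{\tilde h}(\alpha)\le v_h(\rho\alpha)$. After rational approximation, it follows that $J$ is nondecreasing. As a supremum of continuous functions, $J$ is lower semicontinuous, so it is also continuous at $1$.

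(ii) For $h=e^{i\omega s+i\tau y}$, the Hermite generating function gives

$$\Lambda_h(\alpha)=e^{-\omega^2/2}\sum_{j\ge0}\frac{(i\alpha\omega)^j}{j!}\,\mathbb E\big[\mathrm{He}_{j+1}(U)e^{i\tau y}\big].$$

The terms with $j<k-1$ vanish, and the coefficient with $j=k-1$ is nonzero for some rational $\tau$. For a small rational $\omega>0$, that term dominates the remainder for all $|\alpha|\le1$. Choose $K_f$ so that the first $K_f$ weights include the real and imaginary parts of $h$. ∎

### B. Proof of Theorem III.1

Put $\varepsilon_n=\sqrt{rd/n}\le1$.

**Lemma A.1.** For each $h\in\mathcal H$, with probability at least $1-4e^{-rd}$,

$$\sup_{N\in\mathbb S_r}\big\|\mathcal A_h(N)-\Lambda_h(\langle N,M^*\rangle)M^*\big\|_{(2r)}\le CL_h\varepsilon_n,$$

where $C$ is an absolute constant.

*Proof:* We use the following consequence of [19, Theorem 5.5] and the entropy integral. Let $1\le m\le n$. Suppose a function class has radius at most $C_0$ in the sub-Gaussian norm, and covering numbers at most $(C_0/\varepsilon)^{C_0m}$ in that norm for $\varepsilon\le1$. Then, with probability at least $1-e^{-m}$, the empirical and true second moments of all its members differ by at most $C\sqrt{m/n}$, where $C$ depends only on $C_0$.

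The set $\mathbb S_r$ has an $\varepsilon$-net of size at most $(9/\varepsilon)^{(d+1)r}$ [20]. For $N\in\mathbb S_r$ and $N'\in\mathbb S_{2r}$, consider

$$h(\langle N,X\rangle,y)/L_h,\qquad \langle N',X\rangle,\qquad \partial_sh(\langle N,X\rangle,y)/L_h,\qquad 1 .$$

In the sub-Gaussian norm these functions are bounded and Lipschitz in $(N,N')$, with absolute constants. Apply the quoted bound to the sums and differences of the first pair and of the second pair. By polarization this controls both terms of $\langle\mathcal A_h(N),N'\rangle$. Proposition II.1 identifies the mean. ∎

*Proof of the theorem:* For any matrix $B$ and scalar $\lambda$, expand $\|\mathcal T_r(B)-B\|_F^2\le\|\lambda M^*-B\|_F^2$. As in [2], this gives

$$\|\mathcal T_r(B)-\lambda M^*\|_F\le2\|B-\lambda M^*\|_{(2r)}. \tag{A.1}$$

Work on the event of Lemma A.1 for $h_1,\dots,h_K$. Each selection criterion is then within $C\varepsilon_n$ of $|\Lambda_h(\alpha_t)|/L_h$. By Lemma II.3(ii), the chosen weight satisfies

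$$|\Lambda_h(\alpha_t)|/L_h\ge c_f|\alpha_t|^{k-1}-2C\varepsilon_n.$$

If $c_f|\alpha_t|^{k-1}\ge4C\varepsilon_n$, then (A.1) and normalization give (III.1) with $C_f=8C/c_f$. Otherwise (III.1) holds because $\operatorname{dist}\le\sqrt2$.

The condition on $\alpha_0$ gives $|\alpha_1|\ge1/2$. If $2^{k-1}C_f\varepsilon_n\le1$, the inequality $|\alpha_t|\ge1/2$ persists by induction, and the last claim follows. Otherwise that claim is trivial. ∎

### C. Proof of Theorem III.3

Let $Z$ be a standard Gaussian $d_1\times d_2$ matrix, and put

$$H=\frac1{\sqrt d}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$

For $z\notin[-x_+,x_+]$, let $\zeta=\zeta(z)$ be the root of $z^2=(\zeta+c_1)(\zeta+c_2)/\zeta$ with $|\zeta|>\sqrt{c_1c_2}$. By the Marchenko–Pastur law, the normalized traces of the two diagonal blocks of $(z-H)^{-1}$ converge to

$$\varphi_1=(1+c_2/\zeta)/z,\qquad\varphi_2=(1+c_1/\zeta)/z .$$

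Direct calculation gives $\varphi_1\varphi_2=1/\zeta$. For real $z>x_+$ it also gives

$$c_1\varphi_1+c_2\varphi_2=z-\eta_*(z),\qquad \eta_*(z)^2=\zeta\,Q(\zeta). \tag{A.2}$$

The next two lemmas carry the fixed-rank calculations of [12], [21] over to $r=o(d)$.

**Lemma A.2.** Let $W=\operatorname{diag}(W_1,W_2)$, where each $W_i\in\mathbb R^{d_i\times r}$ is deterministic with orthonormal columns. For fixed $z\notin[-x_+,x_+]$,

$$\big\|W^\top(z-H)^{-1}W-\operatorname{diag}(\varphi_1I_r,\varphi_2I_r)\big\|=o_p(1).$$

*Proof:* Since $\|H\|\to x_+$, we may replace $1/(z-\cdot)$ by a bounded Lipschitz function $F$ that agrees with it near $[-x_+,x_+]$. By orthogonal invariance, $\mathbb EF(H)$ is block diagonal with scalar blocks.

For a unit vector $u$, the form $u^\top F(H)u$ is $\mathcal O(d^{-1/2})$-Lipschitz in $Z$. Gaussian concentration and a net of size $9^{2r}=e^{o(d)}$ finish the proof. ∎

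**Lemma A.3.** Let $Y=\Theta+Z/\sqrt d$, where $\Theta$ is deterministic of rank at most $r$, and let $D=\mathcal D_r(Y)$.

(i) For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, with probability tending to one, every $\Delta$ with $\|\Delta\|_{(r)}\le\varepsilon'\sqrt r$ satisfies $\|\mathcal D_r(Y+\Delta)-D\|_F\le3\varepsilon\sqrt r$.

(ii) $\|D-\Theta\|_F^2\le(1+o_p(1))\,r$.

(iii) If $\|\Theta\|_F^2=r\gamma$ with $\gamma$ bounded, then

$$\langle\Theta,D\rangle=\|D\|_F^2+o_p(r),\qquad \|D\|_F^2\ge r\gamma Q(\gamma)-o_p(r).$$

*Proof:* Put $\eta=(\eta_*-\varepsilon)_+$. This function is nondecreasing and $L$-Lipschitz, and it vanishes on $[0,x_++2\kappa]$, for some $L,\kappa>0$ depending on $\varepsilon$. Write $\eta(Y)$ for its action on the singular values $x_1\ge x_2\ge\cdots$ of $Y$.

The event $\mathcal E=\{\|H\|\le x_++\kappa\}$ fails with probability at most $e^{-cd}$. On $\mathcal E$, the matrix $\eta(Y)$ has rank at most $r$, and $\|\eta(Y)-D\|_F\le\varepsilon\sqrt r$.

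*Part (i).* An even convex function, summed over singular values, defines a convex function of the matrix [22]. Hence both $\eta(Y)$ and $LY-\eta(Y)$ are gradients of convex functions, which implies

$$\|\eta(Y+\Delta)-\eta(Y)\|_F^2\le L\langle\eta(Y+\Delta)-\eta(Y),\Delta\rangle.$$

In particular, the matrix map $\eta$ is $L$-Lipschitz.

If $\varepsilon'\le\kappa$, Weyl's inequality on $\mathcal E$ gives $\operatorname{rank}\eta(Y+\Delta)\le2r$. Therefore

$$\|\eta(Y+\Delta)-\eta(Y)\|_F\le L\|\Delta\|_{(3r)}\le L\varepsilon'\sqrt{3r}.$$

Truncating $\eta(Y+\Delta)$ to rank $r$ at most doubles this distance, and the truncation is within $\varepsilon\sqrt r$ of $\mathcal D_r(Y+\Delta)$. A small enough $\varepsilon'$ gives (i).

*The divergence.* For almost every $Y$, by [23],

$$\operatorname{div}\eta(Y)=\sum_i\Big[\eta'(x_i)+(d_2-d_1)\frac{\eta(x_i)}{x_i}\Big]+\sum_{i\ne j}\frac{x_i\eta(x_i)-x_j\eta(x_j)}{x_i^2-x_j^2}.$$

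Each summand of the double sum is at most $L$ in absolute value. So on $\mathcal E$,

$$\frac{\operatorname{div}\eta(Y)}d=\sum_{i\le r}\frac{\eta(x_i)}{x_i}\cdot\frac1d\Big[d_2-d_1+\sum_{j>r}\frac{2x_i^2}{x_i^2-x_j^2}\Big]+\mathcal O\Big(\frac{r^2}d\Big).$$

By interlacing and (A.2), the second factor is $x_i(x_i-\eta_*(x_i))+o_p(1)$. The error is bounded and is uniform over $x_i\ge x_++2\kappa$. Off $\mathcal E$ the divergence is $\mathcal O(d^2)$. Stein's identity now gives

$$\mathbb E\langle Y-\Theta,\eta(Y)\rangle=\mathbb E\sum_{i\le r}\eta(x_i)\big(x_i-\eta_*(x_i)\big)+o(r). \tag{A.3}$$

*Part (ii).* Let $\Pi_1$ be a rank-$r$ orthogonal projector with $\Pi_1\Theta=\Theta$, and let $\Pi_2$ project onto the row space of $\Pi_1Y$. Then $Y-Y\Pi_2=(I-\Pi_1)Z(I-\Pi_2)/\sqrt d$, and $\Pi_2$ is independent of $(I-\Pi_1)Z$. Thus

$$\mathbb E\sum_{j>r}x_j^2\le\frac{(d_1-r)(d_2-r)}d=\frac{d_1d_2}d-r+o(r).$$

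For every $x\ge0$,

$$(x-\eta)^2+2\eta(x-\eta_*)=x^2-\eta_*^2+(\eta-\eta_*)^2\le2+\varepsilon^2 .$$

These two bounds and (A.3) give

$$\mathbb E\|\eta(Y)-\Theta\|_F^2=\mathbb E\|Y-\eta(Y)\|_F^2-\frac{d_1d_2}d+2\mathbb E\langle Y-\Theta,\eta(Y)\rangle\le(1+\varepsilon^2)r+o(r).$$

The quantity $\|\eta(Y)-\Theta\|_F$ is $L/\sqrt d$-Lipschitz in $Z$, so it concentrates. Letting $\varepsilon\to0$ proves (ii).

*Part (iii).* By (A.3), $\mathbb E\langle\Theta,\eta(Y)\rangle=\mathbb E\|\eta(Y)\|_F^2+\mathcal O(\varepsilon r)+o(r)$. Both random quantities concentrate. Letting $\varepsilon\to0$ proves the first claim.

For the second, write $\Theta=W_1\Sigma W_2^\top$ with $\Sigma=\operatorname{diag}(\sqrt{\gamma_1},\dots,\sqrt{\gamma_r})$ in decreasing order. Fix a real $z>x_+$ and put $\Gamma=W^\top(z-H)^{-1}W$. By Sylvester's law of inertia, the number of $x_i$ above $z$ is the number of eigenvalues above $1$ of

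$$\Gamma^{1/2}\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix}\Gamma^{1/2}.$$

By Lemma A.2 and the min–max principle, these eigenvalues are $\pm(1+o_p(1))\sqrt{\gamma_i/\zeta(z)}$, uniformly in $i$.

Fix $T$. A finite grid of values of $z$, together with (A.2), gives $\eta_*(x_i)^2\ge\gamma_iQ(\gamma_i)-o_p(1)$ uniformly over $\gamma_i\le T$. For $\gamma_i>T\ge4$, Weyl's inequality gives $\eta_*(x_i)^2\ge x_i^2-2\ge\gamma_i(1-4/\sqrt T)$. Letting $T\to\infty$ yields

$$\|D\|_F^2\ge\sum_i\gamma_iQ(\gamma_i)-o_p(r).$$

For $\gamma\ge\sqrt{c_1c_2}$, the function $\gamma Q(\gamma)$ is the composition of the increasing convex functions $u\mapsto u-2+(c_2-c_1)^2/u$ and $\gamma\mapsto\gamma+1+c_1c_2/\gamma$. Below that point it is zero. So it is convex, and Jensen's inequality finishes the proof. ∎

The next lemma uses Bolthausen's conditioning method [24], in an orthonormal form like that of [25]. Put

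$$J_K(\alpha)=\max_{j\le K}\frac{\Lambda_{h_j}(\alpha)^2}{1+v_{h_j}(\alpha)}.$$

**Lemma A.4.** Fix $K$. For all large $n$, uniformly over links, over $M^*\in\mathbb S_r$ and over deterministic starts, the following hold with probability at least $1-1/K$.

(i) If $\delta<\infty$, then

$$\alpha_{t+1}^2\ge Q\big(\delta J_K(\alpha_t)\big)-1/K \tag{A.4}$$

for every $t<K$ such that the right side is nonnegative at times $0,\dots,t$.

(ii) If $\delta=\infty$ and $J_K(\alpha_0)\ge1/K$, then $\operatorname{dist}^2(M^{(1)},M^*)\le(1+1/K)\,rd/(nJ_K(\alpha_0))$.

*Proof:* We allow the link, $M^*$ and the start to vary with $n$, which gives uniformity. We first analyze a run with a prescribed sequence of weights. There are finitely many such runs, and they contain every candidate that the algorithm examines.

*Step 1: Gaussian decomposition.* Apply Gram–Schmidt to $M^*,M^{(0)},M^{(1)},\dots$ to obtain $e_{-1}=M^*,e_0,e_1,\dots$. Apply it to the successive vectors $w$ to obtain $a_0,a_1,\dots$. If a residual is zero, take any new orthogonal unit vector.

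Reveal $\mathcal Xe_{-1}$, the noise and $\xi$. Then reveal $\mathcal Xe_0,\ \mathcal X^*a_0,\ \mathcal Xe_1,\dots$ in this order. Each direction is determined by the past. Given the past, $\mathcal X$ is standard Gaussian between the orthogonal complements of the directions already used.

In $\mathcal Xe_t$, replace the coordinates along $a_0,\dots,a_{t-1}$ by fresh standard normals, and call the result $g_t$. In $\mathcal X^*a_t$, do the same along $e_{-1},\dots,e_t$, and call the result $G_t$. All the $g_t$ and $G_t$ are then independent standard Gaussians, independent of the noise and of $\xi$. Also $g_{-1}=(U_i)_{i\le n}$.

The number $\langle a_j,\mathcal Xe_i\rangle$ equals $\langle G_j,e_i\rangle$ if $j<i$, and $\langle g_i,a_j\rangle$ if $j\ge i$. In each case the other inner product is one of the fresh normals. So for $a=w/\|w\|$ at time $t$,

$$\mathcal XM^{(t)}=\sum_{j\le t}\beta_jg_j+\sum_{j<t}\langle G_j,M^{(t)}\rangle a_j+\mathcal O_p(1), \tag{A.5}$$

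$$\mathcal X^*a=G(b)+\sum_{j\le t}\langle g_j,a\rangle e_j+\mathcal O_p(1). \tag{A.6}$$

Here $\beta_j=\langle M^{(t)},e_j\rangle$, $b_j=\langle a,a_j\rangle$ and $G(b)=\sum_jb_jG_j$. Both $\beta$ and $b$ are unit vectors, and the errors are in the Euclidean and Frobenius norms.

*Step 2: the power step.* Let $\delta<\infty$. We prove by induction that

$$\Big\|s^{(t)}-\sum_{j\le t}\beta_jg_j\Big\|=o_p(\sqrt n) \tag{A.7}$$

on the event that all earlier steps had $\|D\|_F^2\ge r\sqrt{c_1c_2}/(2K)$. At $t=0$ the difference is zero.

Assume (A.7). Since $h$ and $\partial_sh$ are Lipschitz in $s$, we may replace $s^{(t)}$ by $\sum_j\beta_jg_j$ in empirical averages. The law of large numbers holds uniformly over unit vectors $\beta$, which have fixed dimension. The integration by parts of Proposition II.1 then gives

$$\frac{\langle g_j,w\rangle-\beta_j\sum_i\partial_sh(s^{(t)}_i,y_i)}n=\Lambda_h(\alpha_t)\mathbf 1_{j=-1}+o_p(1),\qquad \frac{\|w\|^2}n=1+v_h(\alpha_t)+o_p(1). \tag{A.8}$$

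Substituting in (A.6), we obtain

$$Y=\lambda\sqrt{\frac nd}\,M^*+\frac{G(b)}{\sqrt d}+\Delta,\qquad \lambda=\frac{\Lambda_h(\alpha_t)}{\sqrt{1+v_h(\alpha_t)}},\quad \|\Delta\|_F=o_p(\sqrt r). \tag{A.9}$$

*Step 3: shrinkage and memory.* Suppose first that $(\lambda,b)$ is deterministic and $\Delta=0$. Lemma A.3(iii) gives

$$\lambda\sqrt{n/d}\,\langle M^*,D\rangle=\|D\|_F^2+o_p(r),\qquad\|D\|_F^2\ge r\,\delta\lambda^2Q(\delta\lambda^2)-o_p(r). \tag{A.10}$$

Moreover, $G_j-b_jG(b)$ is independent of $G(b)$, so its inner product with $D$ is $\mathcal O_p(\sqrt r)$. Together with (A.10), this gives

$$\langle G_j,D\rangle=b_j\sqrt d\,\langle Y-D,D\rangle+o_p(r\sqrt d). \tag{A.11}$$

The actual pair $(\lambda,b)$ lies in a fixed compact set, and $\|G_j\|\le2\sqrt d$ with probability tending to one. Moving $(\lambda,b)$ by $\varepsilon'$ therefore changes $Y$ by $\mathcal O(\varepsilon'\sqrt r)$ in $\|\cdot\|_{(r)}$. For matrices $D,D'$ of rank at most $r$, we also have $|\langle G_j,D-D'\rangle|\le2\sqrt{2rd}\,\|D-D'\|_F$. A finite net and Lemma A.3(i) thus extend (A.10) and (A.11) to the random $(\lambda,b,\Delta)$.

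Divide (A.11) by $\|D\|_F\gtrsim\sqrt r$ and use $\sum_jb_ja_j=a$. At time $t+1$, the second sum in (A.5) then equals the memory term of the algorithm, up to $o_p(\sqrt{rd})=o_p(\sqrt n)$. This closes the induction.

*Step 4: selection.* Put $\gamma=\delta J_K(\alpha_t)$ and suppose $Q(\gamma)\ge1/K$, so that $\gamma>\sqrt{c_1c_2}$. By (A.10), some candidate has $\|D\|_F^2\ge r\gamma Q(\gamma)-o_p(r)$. So does the selected one, which keeps the induction in force.

The selected candidate has $\delta\lambda^2\le\gamma$. The first part of (A.10) therefore gives $\gamma\alpha_{t+1}^2\ge\gamma Q(\gamma)-o_p(1)$. This proves (i).

*Step 5: the case $\delta=\infty$.* At $t=0$, the vector $\beta$ is deterministic, $b_0=1$, and (A.7) is exact. The errors in (A.8) are then $\mathcal O_p(n^{-1/2})$. So (A.9) holds with $\lambda$ deterministic and $\|\Delta\|_F=\mathcal O_p(d^{-1/2})$.

By Lemma A.3(i) and (ii), every candidate satisfies

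$$\big\|D-\lambda\sqrt{n/d}\,M^*\big\|_F^2\le(1+o_p(1))\,r.$$

Since $r=o(n/d)$, the selected candidate has $\lambda^2=J_K(\alpha_0)-o_p(1)$. The squared sine of its angle with $M^*$ is at most $(1+o_p(1))\,rd/(n\lambda^2)$, which proves (ii). ∎

*Proof of the theorem:* Condition on the start. Let $K_n\to\infty$ so slowly that Lemma A.4 applies with $K=K_n$. This choice does not depend on the link. By compactness and the monotonicity of $J$,

$$\min_{\alpha^2\ge q}J_K(\alpha)\uparrow J(q)\quad\text{as }K\to\infty. \tag{A.12}$$

Part (b) follows from Lemma A.4(ii), (A.12) and the continuity of $J$ at $1$.

In part (a) we may assume $q_t>0$. Monotonicity of $\Psi$ then makes $q_1,\dots,q_t$ all positive. Induction with (A.4), (A.12) and the continuity of $\Psi$ gives $\alpha_t^2\ge q_t-o_p(1)$.

Under the last hypothesis, $q_t\to q^*$. Fix $q'\in[q_0,q^*)$. With probability tending to one, $\alpha_t^2\ge q'$ at some fixed time $t$. Since $\Psi(q')>q'$, (A.4) preserves this inequality up to time $K$ when $K$ is large. Letting $q'\uparrow q^*$ proves (III.3). ∎

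### D. Proof of Theorem III.4

Both parts are trivial when $J(1)=\infty$, so assume $J(1)<\infty$. Let $\pi$ be the law of $M^*=r^{-1/2}W_1W_2^\top$, where $W_1$ and $W_2$ are independent uniform orthonormal $r$-frames.

**Lemma A.5.** If $M^*\sim\pi$ and $Y=\sqrt{\gamma r}\,M^*+Z/\sqrt d$, then $\limsup_n\mathbb E\|\mathbb E[M^*\mid Y]\|_F^2\le Q(\gamma)$.

*Proof:* By orthogonal equivariance, the posterior mean is diagonal in the singular bases $(u_i),(v_i)$ of $Y$. Its expected squared norm is thus at most $\mathbb E\sum_i(u_i^\top M^*v_i)^2$.

Partition $[0,\infty)$ into finitely many intervals $A$. Let $P_A$ and $P_A'$ be the corresponding spectral projectors of $(YY^\top)^{1/2}$ and $(Y^\top Y)^{1/2}$. Then

$$\sum_i(u_i^\top M^*v_i)^2\le\sum_A\|P_AM^*P_A'\|_F^2=\sum_A\frac1r\operatorname{tr}\big(W_1^\top P_AW_1\,W_2^\top P_A'W_2\big). \tag{A.13}$$

Let $H_Y$ be the symmetric dilation of $Y$, and let $z$ be nonreal. By Lemma A.2 and the Woodbury identity, the diagonal blocks of $W^\top(z-H_Y)^{-1}W$ converge in operator norm to

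$$\frac{\zeta+c_2}{z(\zeta-\gamma)}\,I_r\qquad\text{and}\qquad\frac{\zeta+c_1}{z(\zeta-\gamma)}\,I_r .$$

These scalars equal $\int z(z^2-x^2)^{-1}d\nu_i(x)$ for probability measures $\nu_1,\nu_2$ on $[0,\infty)$. If the division points are not atoms, the right side of (A.13) converges in probability to $\sum_A\nu_1(A)\nu_2(A)$. It is bounded by one, so its mean converges too.

Refining the partition leaves only common atoms. The measure $\nu_1$ has no atom at $0$, because $\zeta\to-c_2$ as $z\to0$. Any other atom requires $\zeta=\gamma$. This is a pole only if $\gamma>\sqrt{c_1c_2}$, and the masses are then

$$\frac{\gamma^2-c_1c_2}{\gamma(\gamma+c_1)}\qquad\text{and}\qquad\frac{\gamma^2-c_1c_2}{\gamma(\gamma+c_2)}.$$

Their product is $Q(\gamma)$. ∎

*Proof of part (a):* We add a Gaussian side observation as in [8], add samples one at a time as in [26], and use the limiting partial differential equation as in [27].

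Let $m=rd$ and $M^*\sim\pi$. Put $O_\gamma=\gamma mM^*+\sqrt m\,B_\gamma$, where $B$ is an independent standard matrix Brownian motion. Given $l$ samples and $O_\gamma$, let $\bar M$ and $\mathcal C$ be the posterior mean and covariance. Write $\hat q=\|\bar M\|_F^2$ and $q(l,\gamma)=\mathbb E\hat q$. Let $\mathcal I(l,\gamma)$ be the mutual information between $M^*$ and these observations.

The function $q$ is nondecreasing in both arguments. The I-MMSE identity and the filtering equation $d\bar M=\sqrt m\,\mathcal C\,d\tilde B$, where $\tilde B$ is the innovation Brownian motion, give

$$\partial_\gamma\mathcal I=\tfrac m2(1-q),\qquad\partial_\gamma q=m\,\mathbb E\|\mathcal C\|_F^2. \tag{A.14}$$

*Step 1: reduction to finitely many responses.* Fix $\varepsilon>0$. By (A.14), some $\gamma\le\varepsilon$ has $\mathbb E\|\mathcal C\|_F^2\le1/(m\varepsilon)$. Every unit-norm estimator therefore satisfies

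$$\mathbb E\langle\widehat M,M^*\rangle^2\le q(n,\varepsilon)+(m\varepsilon)^{-1/2}. \tag{A.15}$$

By (II.3) and lower semicontinuity, $\mathrm I(U;y)\le J(1)/2$. So some finite quantization $y^\circ$ of $y$ has $\mathrm I(U;y\mid y^\circ)\le\varepsilon^2$. Mark the quantities of the quantized model by $\circ$.

The chain rule gives $0\le\mathcal I-\mathcal I^\circ\le n\varepsilon^2$ at $l=n$. Integrating (A.14) over $[\varepsilon,2\varepsilon]$ gives

$$q(n,\varepsilon)\le q^\circ(n,2\varepsilon)+2\varepsilon n/m. \tag{A.16}$$

Also $J^\circ\le J$, by (II.3). Steps 2–4 concern the quantized model, with $l/m$ and $\gamma$ bounded.

*Step 2: concentration of $\hat q$.* Let $p_j(u)=\mathbb P(y^\circ=j\mid U=u)$ and

$$F(\gamma)=\log\int\prod_{i\le l}p_{y_i^\circ}(\langle M,X_i\rangle)\,e^{\langle O_\gamma,M\rangle-\gamma m/2}\,d\pi(M).$$

By invariance, the law of $F(\gamma)$ given $M^*$ does not depend on $M^*$. Deleting sample $i$ changes $F$ by the logarithm of the predictive probability of $y_i^\circ$. That logarithm has bounded second moment, because $p\log^2p\le1$ on $[0,1]$ and the alphabet is finite. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F(\gamma)=\mathcal O(m)$.

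By Itô's formula, $dF=\frac m2\hat q\,d\gamma+\sqrt m\,\langle\bar M,d\tilde B\rangle$. Since $\bar M$ is a martingale of norm at most one,

$$\mathbb E(\hat q_{\gamma'}-\hat q_\gamma)^2\le4\big(q^\circ(l,\gamma')-q^\circ(l,\gamma)\big)\quad\text{for }\gamma'\ge\gamma.$$

Comparing $\hat q_\gamma$ with $2(F(\gamma+\kappa)-F(\gamma))/(m\kappa)$, for $\kappa\le1$, gives

$$\operatorname{Var}\hat q_\gamma\le C\big(q^\circ(l,\gamma+\kappa)-q^\circ(l,\gamma)\big)+C/(m\kappa^2).$$

Take $\kappa=m^{-1/3}$. Then $\operatorname{Var}\hat q_\gamma$ tends to zero after integration in $\gamma$, uniformly in $l$. By (A.14), so does $\mathbb E\|\mathcal C\|_F^2$.

*Step 3: the value of one more sample.* For a new matrix $X$, the predictive probability of $j$ is the posterior average of $p_j(\langle M,X\rangle)$. Compare it with $\mathbb P(y^\circ=j\mid S_\alpha=s)$, evaluated at $\alpha=\sqrt{\hat q}$ and $s=\langle\bar M,X\rangle/\alpha$.

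Let $p_{j\ell}$ be the orthonormal Hermite coefficients of $p_j$. The squared $L^2(X)$ distance between the two probabilities is

$$\sum_{\ell}p_{j\ell}^2\ \mathbb E_{M,M'}\big[\langle M,M'\rangle^\ell-2\langle M,\bar M\rangle^\ell+\hat q^{\,\ell}\big],$$

where $M,M'$ are independent posterior draws. Both inner products lie in $[-1,1]$, have posterior mean $\hat q$, and have posterior variance at most $3\|\mathcal C\|_F$. So the distance tends to zero with $\|\mathcal C\|_F$.

The increment of $\mathcal I^\circ$ is the predictive entropy minus the conditional entropy of $y^\circ$ given $U$. Entropy is uniformly continuous on a finite simplex. Step 2 and (II.3) therefore give

$$\mathcal I^\circ(l+1,\gamma)-\mathcal I^\circ(l,\gamma)=\mathrm I(U;y^\circ)-\frac12\int_0^{q^\circ(l,\gamma)}J^\circ+o(1), \tag{A.17}$$

in $L^1(d\gamma)$ and uniformly in $l$.

*Step 4: the limit equation.* By Helly's theorem, every subsequence has a further subsequence along which $q^\circ(\lfloor\tau m\rfloor,\gamma)$ converges almost everywhere. Its limit $\varrho(\tau,\gamma)$ is nondecreasing in both variables. Equating the mixed derivatives supplied by (A.14) and (A.17) gives, in the sense of distributions,

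$$\partial_\tau\varrho=\partial_\gamma\int_0^{\varrho}J^\circ. \tag{A.18}$$

Since $\mathcal I^\circ(l,\gamma)-\mathcal I^\circ(0,\gamma)=\mathcal O(l)$, (A.14) and Lemma A.5 also give $\varrho(0+,\gamma)\le Q(\gamma)$.

For $\bar q\in[0,1]$, put $\Gamma(\bar q)=3\varepsilon+(\delta+\varepsilon)J(\bar q)$ and

$$\mathcal R(\bar q)=\{(\tau,\gamma):0<\tau<\delta+\varepsilon,\ \gamma>0,\ \gamma+\tau J(\bar q)<\Gamma(\bar q)\}.$$

Suppose $\varrho\le\bar q$ on $\mathcal R(\bar q)$. Since $\varrho$ is nondecreasing in $\gamma$, (A.18) implies $\partial_\tau\varrho\le J(\bar q)\,\partial_\gamma\varrho$ there. So $\varrho$ is nonincreasing in $\tau$ along almost every line on which $\gamma+\tau J(\bar q)$ is constant. These lines stay in $\mathcal R(\bar q)$ as $\tau\downarrow0$. Hence $\varrho\le Q(\Gamma(\bar q))$ on $\mathcal R(\bar q)$.

Start from $\bar q=1$ and iterate. The regions shrink, and each contains $(0,\delta+\varepsilon)\times(0,3\varepsilon)$. The bounds decrease to the largest fixed point $q_\varepsilon^*$ of $Q\circ\Gamma$. Thus $\limsup_nq^\circ(n,2\varepsilon)\le q^*_\varepsilon$.

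By continuity, $q_\varepsilon^*\downarrow q^*$ as $\varepsilon\downarrow0$. Together with (A.15) and (A.16), this proves (a). ∎

*Proof of part (b):* By the Riesz theorem, $\Lambda_h(1)=\mathbb E[\psi\,h(U,y)]$ for some $\psi(U,y)$ with $\mathbb E\psi^2=J(1)$. Fourier uniqueness extends this identity to $h=\chi(s)\mathbf 1_A(y)$, for smooth compactly supported $\chi$ and Borel sets $A$. So $\mathbb P(y\in A\mid U=u)$ has weak derivative $\mathbb E[\psi\mathbf 1_A(y)\mid U=u]$.

Every finite quantization of $y$ therefore has an absolutely continuous version of its likelihood, with mean Fisher information at most $J(1)$. By martingale convergence, quadratic Bayes risks converge under refining quantizations. It suffices to prove a bound that is uniform over them.

Let $\vartheta=(B,E)$ with $B\in\mathbb R^{r\times(d_2-r)}$ and $E\in\mathbb R^{(d_1-r)\times r}$. Its dimension is $p=r(d-2r)$. Let $M(\vartheta)\in\mathbb S_r$ be the normalization of

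$$\begin{pmatrix}r^{-1/2}I_r&B\\E&\sqrt r\,EB\end{pmatrix}.$$

Fix $L$ and put $\sigma^2=L/n$. Define a prior density $\varpi$ by

$$\sqrt\varpi\ \propto\ e^{-\|\vartheta\|_F^2/(4\sigma^2)}\min\Big\{1,\Big(4-\frac{\max(\|B\|,\|E\|)}{\sigma\sqrt d}\Big)_+\Big\}.$$

The cutoff is $(\sigma\sqrt d)^{-1}$-Lipschitz, and it equals one with Gaussian probability tending to one. Hence $4\int\|\nabla\sqrt\varpi\|^2\le Cp/\sigma^2$.

The support is convex. On it, $\|\vartheta\|_F^2\le32Lrd/n\to0$ and $\sqrt r\max(\|B\|,\|E\|)\to0$. So the derivative of $M(\vartheta)$ is uniformly within $o(1)$ of a fixed isometric embedding.

Each $\partial_jM$ is orthogonal to $M$, so $\langle\partial_jM,X_i\rangle$ is independent of $(U_i,y_i)$. The Fisher information matrix $\mathcal F$ of the sample thus has trace at most $(1+o(1))\,npJ(1)$. This uses only the marginal law of each $X_i$. The van Trees inequality [28] gives, for every estimator $\hat\vartheta$,

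$$\mathbb E\|\hat\vartheta-\vartheta\|_F^2\ge\frac{p^2}{\mathbb E\operatorname{tr}\mathcal F+4\int\|\nabla\sqrt\varpi\|^2}\ge\frac{(1-o(1))\,rd}{n\,(J(1)+C/L)} .$$

The map $\pm M(\vartheta)\mapsto\vartheta$ is $(1+o(1))$-Lipschitz. Extend it to all matrices by Kirszbraun's theorem, and compose it with the projection onto the support. Applied to $\widehat M$, it yields an estimator with

$$\|\hat\vartheta-\vartheta\|_F^2\le\min\big\{(1+o(1))\operatorname{dist}^2(\widehat M,M(\vartheta)),\ 128Lrd/n\big\}.$$

Let $n\to\infty$ and then $L\to\infty$. ∎

### E. Proof of Corollary III.5

(a) If $q^*>0$, uniqueness gives $\Psi(q)>q$ on $[0,q^*)$. Apply Theorem III.3(a) with $q_0=0$, and Theorem III.4(a). If $q^*=0$, the latter theorem suffices.

For (b) and (c), it is enough to build a consistent start from the first $n_0$ samples, since $rd\ll n_0\ll n$. Theorem III.3(b) then applies to the others. Run Algorithm 1 with any $K\to\infty$ satisfying $K\le\log d$.

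(b) If $k=1$, one iteration from any start is consistent by (III.1). In general, maximize the selection criterion over the weights and over a $1/2$-net of $\mathbb S_r$. Some net point has correlation at least $1/2$ with $M^*$. Since Lemma A.1 is uniform, the proof of (III.1) gives error at most $2^{k-1}C_f\sqrt{rd/n_0}\to0$.

(c) Put $z=\langle R,M^*\rangle$, which is standard normal. Given $R$, the pairs $(G_i,y_i)$ follow (I.1) with the link $f((z+u)/\sqrt2,\epsilon)$.

Since the original link is informative, $\chi(u)=\mathbb E[e^{i\tau y}\mid U=u]$ is not almost everywhere constant for some $\tau$. Gaussian convolution is injective, so $z\mapsto\mathbb E\chi((z+V)/\sqrt2)$ is analytic and nonconstant. Its derivative $\mathbb E[V\chi((z+V)/\sqrt2)]$ is therefore nonzero for almost every $z$.

For each such $z$, the shifted link has $k=1$. One iteration of Algorithm 1 on the pairs $(G_i,y_i)$ is then consistent from any start. Dominated convergence in $z$ completes the proof. ∎
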